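# The price of light probing: sharp bounds for end-to-end delay and bandwidth estimation on a path of exponential links

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work determines how long a path must be probed to predict the quality of service (QoS) of an application, when the probes may only build small queues. The path is a series of $N$ FIFO links with independent exponential service times and unknown rates. The sender observes delivery times, may use any adaptive strategy, and keeps at most $k$ packets in the path. Suppose that a Poisson application of unit rate would build mean queues of order $B_1\ge\dots\ge B_N$, with $B_1\ge1$. We prove that, up to constants depending only on $N$, the minimax time needed to estimate its mean delay with small relative error $\zeta$ is
$$\zeta^{-2}B_1^2\prod_{i=2}^N\max(1,B_i/k)^2 .$$
For rates in $[1/2,2]$, estimating the available bandwidth within a small $\varepsilon$ takes time of order $\varepsilon^{-2}\max(1,1/(k\varepsilon))^{2N-2}$. If $N\ge2$, the least total queueing that achieves this accuracy is of order $\varepsilon^{-3}$, and a short saturating test attains it. The lower bounds hold even if the path is known to be one of two given paths, so no prior training removes them.

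*Key words:* End-to-end active measurements, available bandwidth, tandem queues, minimax bounds, QoS

## 1. Introduction

An operator who must admit or reject a flow would like to know beforehand the delay that it will suffer. Sending the flow answers the question, but may create the congestion that admission control is meant to prevent. Light probes are harmless, but they see the path far from the operating point of interest.

Belzarena and Aspirot [1] proposed to combine the two. Short application flows are used to learn the QoS as a function of probe statistics, and afterwards only the probes are sent. They note that on a path with several queues the method depends on whether the probes can tell the states of the path apart. The same question divides available bandwidth tools into those that congest the path on purpose [2] and those that try not to [3]. Is the congestion necessary, and what does it cost to avoid it?

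We answer this question, up to constants, for a series of exponential links. Intrusiveness is measured by the window $k$, the largest number of probes simultaneously in the path. On a single link a small window costs only a constant factor. On a longer path, every further link at which the application would queue $B>k$ packets multiplies the measurement time by $(B/k)^2$. With $N$ such links the time grows from $B^2$ to $B^{2N}/k^{2N-2}$. Thus a bounded window determines the QoS in principle, but needs a time whose exponent is proportional to the number of loaded links.

The main difficulty is the lower bound, which must cover every way of scheduling probes from past observations. A sender can keep the path busy forever, so its observations do not split into independent cycles. Our idea is to let a hidden agent shuffle the rates of the links while the measurement runs. Weber's interchangeability theorem [4] implies that two neighbouring rates can be exchanged unnoticed whenever the second queue is empty. With window $k$, this allows a complete shuffle in time of order $k^2$. We then show that even an observer of all the links of the shuffled path learns only slowly. A matching estimator is built from the empirical distribution of the backlog.

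Section 2 gives the model and the main results. Section 3 presents the information bound, and section 4 the estimator. Section 5 discusses related work and section 6 concludes. The proofs are in appendices A and B.

## 2. Problem formulation and main results

We make the following assumptions.

**H 1.** *The path has $N$ FIFO links in series, with infinite buffers, and is initially empty. Link $i$ has a Poisson clock $S_i$ of rate $\gamma_i$, and the clocks are independent. At each ring the link forwards one packet, if it has any.*

The rings represent the transmission opportunities that cross traffic and the medium leave to our flow. We write $q_i(t)$ for the number of packets at link $i$, and $Q=\sum_i q_i$ for the backlog.

**H 2.** *A strategy sends finitely many packets in bounded time. Its decisions depend measurably on an independent random seed and on the delivery times so far, which it learns immediately. A packet sent at the instant of a ring enters after the ring.*

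The observations are the seed and the delivery times in $[0,T]$, and their law is $P^T_\gamma$. A strategy has *window* $k$, a positive integer, if $Q(t)\le k$ always. An accuracy is *achieved* on a class of paths if one strategy and one estimator attain it with probability at least $0.9$ on every path of the class.

We consider two parameters. The first is the available bandwidth $\gamma_*=\min_i\gamma_i$. The second is the stationary mean delay that a Poisson application would see. Taking its rate as the unit, and assuming $\gamma_*>1$, this is
$$Y=\sum_{i=1}^N y_i,\qquad y_i=\frac1{\gamma_i-1}.$$
The number $y_i$ is also the mean queue that the application would build at link $i$. For $B_1\ge\dots\ge B_N>0$ with $B_1\geq 1$, let
$$\Gamma(B)=\{\gamma:\ B_i\le y_i\le 2B_i\text{ for all }i\}.$$
The order of the links does not affect the observations (lemma 1), so ordering the $B_i$ loses nothing.

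Unless stated otherwise, $c$, $C$ and the constants implicit in $\asymp$ are positive and depend only on $N$. All results assume H 1 and H 2.

**Theorem 1.** *There is $\zeta_0(N)>0$ such that, for all $B$, all $k$ and $0<\zeta\le\zeta_0$, the least time in which $|\widehat Y-Y|\le\zeta Y$ can be achieved on $\Gamma(B)$ with window $k$ is $\asymp\zeta^{-2}T_*$, where*
$$T_*=B_1^2\prod_{i=2}^N\max\left(1,\frac{B_i}{k}\right)^2 .$$

**Theorem 2.** *There is $\varepsilon_0(N)>0$ such that, for all $k$ and $0<\varepsilon\le\varepsilon_0$, the least time in which $|\widehat\gamma_*-\gamma_*|\le\varepsilon$ can be achieved on $[1/2,2]^N$ with window $k$ is*
$$\asymp\ \varepsilon^{-2}\max\left(1,\frac1{k\varepsilon}\right)^{2N-2}.$$

So for $N\ge2$ the usual time $\varepsilon^{-2}$ requires a window of order $1/\varepsilon$. This is the backlog of a flow that comes within $\varepsilon$ of saturating the path.

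The next result has constants independent of $N$. It shows that on a long path a superexponential measurement time improves on a short test by at most a polynomial factor.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $N$ and $k$, on $[1/2,2]^N$ and with window $k$, accuracy $50N/k$ for $\gamma_*$ can be achieved in time $k^2$, but accuracy $c/(N^6k)$ cannot be achieved in time $N^{2N}k^2$.*

Finally we drop the window, and charge the sender for the total time that its packets spend in the queues.

**Theorem 4.** *Let $N\ge2$ and $0<\varepsilon\le1/6$. If a strategy achieves accuracy $\varepsilon$ for $\gamma_*$ on $[1/2,2]^N$, in any time $T$, then on some path of this class*
$$E\int_0^TQ(t)\,dt\ \ge\ \frac{\varepsilon^{-3}}{1404}.$$
*With $k=\lceil50N/\varepsilon\rceil$, a test of window $k$ and duration $k^2$ achieves this accuracy and has $\int_0^TQ\,dt\le k^3$.*

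**Remark 1.** *Each lower bound is proved for two paths chosen before the strategy. They may be regarded as two regimes of one network, learned perfectly in a training phase. The bounds therefore apply to every regression method and every descriptor of the observations made during monitoring.*

**Remark 2.** *The lower bounds remain valid with delayed feedback, which only restricts the strategies. They also hold for any larger class of networks containing our paths. The upper bounds are proved only under H 1 and H 2.*

**Remark 3.** *Periodic probes have no fixed window, but are covered up to logarithms. For a periodic stream of rate $\lambda\le1/4$ and rates $\gamma_i\ge1/2$, iterating the reflection formula gives*
$$\max_{t\le T}Q(t)\le1+\sum_i\ \sup_{0\le s\le t\le T}\big(\lambda(t-s)-S_i(s,t]\big).$$
*By the exponential maximal inequality and a union bound over unit intervals, this is at most $C\log(2+T)$ with probability $0.99$. Stopping the stream before it exceeds that level gives a strategy with logarithmic window. Our proofs bound the total variation by $0.71$, whereas success requires $0.8$, so the lower bounds apply with this window.*

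## 3. What the probes cannot see

### 3.1. Exchanging two links

Weber [4] proved that two initially empty exponential servers in series can be exchanged without changing the law of their output. We need a version with feedback and repeated exchanges.

**Lemma 1.** *Let $\tau_1\le\dots\le\tau_n$ be finite stopping times of the full history of the system, which may include auxiliary independent random variables. At each $\tau_m$ a hidden agent, using that history, either does nothing or exchanges the current rates of $S_i$ and $S_{i+1}$ for some $i$ with $q_{i+1}(\tau_m)=0$. For every strategy, the law of the observations is the same as without the agent.*

### 3.2. Shuffling many links

Let $e_l$ be the elementary symmetric polynomial of degree $l$, and let $\mathrm{KL}$ denote the Kullback–Leibler divergence.

**Theorem 5.** *There is an absolute constant $C_0\ge2$ with the following property. Let $1\le j\le N$ and $K=C_0j^3k$. Suppose that $\gamma_i=\gamma_i'$ for $i>j$, and that $\gamma_i=1+x_i$ and $\gamma'_i=1+x_i'$ for $i\le j$, where*
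$$\sum_i|x_i|\le\frac1{3K},\qquad\sum_i|x'_i|\le\frac1{3K}.$$
*Then every strategy with window $k$ satisfies*
$$\mathrm{KL}\big(P^T_\gamma\,\big\|\,P^T_{\gamma'}\big)\le\left\lceil\frac T{k^2}\right\rceil\xi^2,\qquad\text{where }\ \xi=\sum_{l=1}^jK^l\,|e_l(x)-e_l(x')|.$$

In other words, links whose rates differ by much less than $1/k$ are not seen separately. They are seen through the coefficients of the polynomial $\prod_i(s-x_i)$. Changing only its constant coefficient can move the roots by order $\delta$ while $\xi$ is of order $(k\delta)^j$. This produces the lower bounds in theorems 1–3.

## 4. The empirical distribution of the backlog

### 4.1. The probing scheme

In the scheme $\Sigma(r,k)$ the sender has its own Poisson clock $S_0$ of rate $r$, and sends a packet at each ring that finds $Q<k$. A short run with a fast clock locates the available bandwidth roughly.

**Lemma 2.** *Let $\gamma_*\le2$. Run $\Sigma(3,k)$ on the empty path for time $k^2$, and let $\widetilde\gamma$ be the number of deliveries divided by $k^2$. Then $E|\widetilde\gamma-\gamma_*|\le5N/k$.*

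For a finer estimate we take $r$ slightly below $\gamma_*$ and record
$$\widehat F(n)=\frac1T\int_0^T1_{\{Q(t)\le n\}}\,dt .$$
With $q_0=k-Q$, the system is a closed cycle of $N+1$ exponential stations. Its stationary law is proportional to $\prod_{i\ge1}(r/\gamma_i)^{q_i}$ on $\{Q\le k\}$ [5]. Hence the stationary backlog is distributed as a sum of independent geometric variables on $\{0,1,\dots\}$ with means $kv_i$, conditioned to be at most $k$, where
$$v_i=\frac{r}{k(\gamma_i-r)} .$$
Let $F_v$ be its distribution function.

**Lemma 3.** *Put $A=1920(N+1)^3$. If $k\ge A$, $0<r\le2$ and $\gamma_*\ge r+A/k$, then from any initial state $E|\widehat F(n)-F_v(n)|\le k/\sqrt T$ for all $n$.*

### 4.2. From the backlog to the path

Under the assumptions of lemma 3 we have $v\in[0,1]^N$. We compare distributions in the normalized $L^1$ norm $\|F\|=k^{-1}\sum_{n=0}^{k-1}|F(n)|$.

**Lemma 4.** *For $k\ge2N$ and $v,v'\in[0,1]^N$,*
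$$\max_l|e_l(v)-e_l(v')|\le C\,\|F_v-F_{v'}\| .$$

The estimator $\widehat v$ minimizes $\|\widehat F-F_{\widehat v}\|$ over $[0,1]^N$. Both $Y$ and $\gamma_*$ are then read from the polynomial $\prod_i(1-\widehat v_iw)$. Windows below a constant depending on $N$ are handled by sending one packet at a time.

This descriptor is the analogue, in our model, of the empirical distribution of the accumulated queue that [1] compares in $L^1$.

## 5. Related work

The closest lower bound that we know is due to Roughan [6]. He showed that correlations between samples limit the accuracy of measuring the performance of a queue, however many probes are used. The factor $\zeta^{-2}B_1^2$ in theorem 1 has the order of the classical run length for a loaded queue [7]. The product over the other links is a different effect, which comes from extrapolating to a load that the probes do not create. We know of no earlier bound that captures it.

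Machiraju et al. [8] studied what probes can identify on one link. Liu, Ravindran and Loguinov [9] analyzed the bias of packet train dispersion on several links. Baccelli, Kauffmann and Veitch [10] formulated probing as an inverse problem and estimated the residual bandwidths of a Kelly network from probe delays. Glynn and Mandjes [11] studied identifiability and asymptotic normality for Jackson networks observed end to end. They show in particular that the law of the total population determines the unordered loads. Lemma 4 is a stability estimate for the truncated version of that fact, uniform in $k$.

Exponents of the form $1/(2N)$ are known in deconvolution and mixture models; see Heinrich and Kahn [12] for general mixtures and Hundrieser et al. [13] for uniform weights. The latter also use elementary symmetric polynomials, and their local rates involve products of separations. Our pairs of hard paths follow that moment matching method, and for $k=1$ our problem is one of independent samples of a similar kind. The new points are the sharp dependence on $k$ and the validity for all adaptive strategies.

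Interchangeability is due to Weber [4]. Petrov and Saenz [14] develop it into couplings that permute the rates in integrable particle systems. The truncated geometric vectors in the proof of lemma 1 come from the intertwining behind Pitman's theorem [15]. Complex perturbations of hidden Markov filters appear in [16]. Lemma 2 uses the balanced job bound [17], and lemma 3 uses the loss of memory of min-plus systems [18]. We prove the forms that we need.

## 6. Conclusions

For a series of exponential links we have found the trade-off between measurement time, window and accuracy, up to constants depending on the number of links. Light monitoring loses only a constant factor when the application would load a single link. It becomes very slow when the application would load several, and training does not change this. If the cost is the total queueing imposed, a short heavy test is optimal in order for estimating the available bandwidth.

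We have not determined the sharp dependence of the constants on $N$. Matching upper bounds also remain open for general service times and for FIFO cross traffic that joins and leaves at intermediate links.

## A. Proofs of the lower bounds

We use two elementary facts. First, if $\mathrm{KL}\le1$, Pinsker's inequality bounds the total variation by $1/\sqrt2<0.8$. Two paths with disjoint sets of acceptable answers then defeat every estimator.

Second, if $\gamma$ and $\gamma'$ differ only in the first coordinate, revealing all the clocks gives, for every strategy,
$$\mathrm{KL}(P^T_\gamma\|P^T_{\gamma'})\le T(\gamma_1-\gamma_1')^2/\gamma_1'. \tag{1}$$

### A.1. Proof of lemma 1

It suffices to treat one exchange at time $0$, from an arbitrary finite state with $q_{i+1}=0$. Indeed, conditioning on the history at $\tau_n$ then removes the last intervention, and we conclude by induction.

Fix a horizon. Condition on the seed, on the other clocks, and on the merged clock $S_i+S_{i+1}$. Their joint law is unchanged by the exchange. Each merged ring belongs to $S_i$ with probability $a=\gamma_i/(\gamma_i+\gamma_{i+1})$ and to $S_{i+1}$ with probability $b=1-a$, independently.

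Record for each merged ring whether a packet leaves link $i+1$. This binary word determines the observations. Each prefix also determines how many packets enter link $i$ before the next merged ring. It remains to show that the probability of each word is symmetric in $(a,b)$.

Let $[m,l]$ be the unit mass on the state with $m$ packets in the two links, $l$ of them in the second. Put
$$u_{m,g}=\sum_{l=0}^ga^lb^{g-l}[m,l]\quad(0\le g\le m),\qquad u_{m,-1}=0 .$$
The three possible events act linearly on unnormalized laws, as follows.

- An arrival sends $u_{m,g}$ to $u_{m+1,g}$.
- A ring with an exit sends $[m,l]$ to $b1_{\{l\ge1\}}[m-1,l-1]$. Hence it sends $u_{m,g}$ to $ab\,u_{m-1,g-1}$.
- A ring without an exit sends $[m,l]$ to $a[m,\min(l+1,m)]+b1_{\{l=0\}}[m,0]$. Hence it sends $u_{m,g}$ to $u_{m,g+1}$ if $g<m$, and $u_{m,m}$ to $u_{m,m}-ab\,u_{m,m-1}$.

The initial law is some $u_{m,0}$. All the coefficients above are symmetric in $(a,b)$, and so is the total mass of each $u_{m,g}$. ∎

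### A.2. Proof of theorem 5

Let $\mathbb D=\{z\in\mathbb C^j:\max_i|z_i|\le1/K\}$, and let $\mathcal B$ be the set of entire functions bounded by $1$ on $\mathbb D$.

*Step 1: symmetric functions.* We claim that
$$|f(x)-f(x')|\le2\xi\qquad\text{for every symmetric }f\in\mathcal B. \tag{2}$$
By Taylor approximation we may assume that $f(z)=g(Ke_1(z),\dots,K^je_j(z))$ for a polynomial $g$. If $\sum_l|w_l|\le1$, all roots of $s^j+\sum_l(-1)^lw_ls^{j-l}$ lie in the closed unit disc. Therefore $|g|\le1$ on the unit ball of complex $\ell^1$.

By Cauchy's inequality, $g$ is $2$-Lipschitz on the ball of radius $1/2$. The points corresponding to $x$ and $x'$ have norm at most $e^{1/3}-1<1/2$. This proves (2).

*Step 2: the shuffle.* Consider the sequence of indices $(1),(2,1),\dots,(j-1,\dots,1)$. By insertion sort, every permutation of $j$ objects is a product of the transpositions $(i,i+1)$ along a subsequence. Fix one such subsequence for each permutation.

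At time $0$ the agent permutes the first $j$ rates uniformly. It then works in successive blocks, drawing an independent uniform permutation $\sigma$ for each. A block begins with an interval of length $k^2$. Next, for each index $i$ of the sequence in turn, the agent waits until $q_{i+1}=0$, possibly for no time. It then exchanges the two rates if the subsequence of $\sigma$ says so.

A block thus consists of at most $j^2$ intervals. It turns the current vector $z$ of rates minus one into $\sigma z$. By lemma 1, running any finite number of blocks does not change the law of the observations.

Now reveal the seed and all $N$ clocks, but not the permutations. The endpoints of the intervals are stopping times of this information. Let $\mathcal G_n$ be the information at the end of block $n$. Let $P$, $P'$ and $P_0$ be the laws of the shuffled system built from $x$, $x'$ and $0$. It suffices to bound the divergence of $P$ from $P'$ on $\mathcal G_n$ for $n=\lceil T/k^2\rceil$.

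Given the initial vector $z$ and the permutation $\sigma$, the likelihood of a block relative to $P_0$ is
$$L_\sigma(z)=\prod_I\prod_{i\le j}\big(1+z_{\pi_I(i)}\big)^{S_i(I)}\,e^{-z_{\pi_I(i)}|I|}.$$
Here $I$ runs over the intervals of the block, and $\pi_I$ is the permutation in force during $I$. This is an entire function of $z$. Put
$$V=\sum_I\sum_{i\le j}\left(\frac{2\,\big|S_i(I)-|I|\big|}K+\frac{|I|}{K^2}\right),\qquad\omega=e^V-1 .$$
For $|s|\le1/2$ we have $|\log(1+s)|\le2|s|$ and $|\log(1+s)-s|\le|s|^2$. Hence, for all $\sigma$,
$$|L_\sigma-1|\le\omega\ \text{ on }\mathbb D,\qquad L_\sigma\ge e^{-V}\ \text{ on }\mathbb D\cap\mathbb R^j. \tag{3}$$

*Step 3: the blocks are short.* Suppose that $q_{i+1}$ stays positive throughout a period of length $k^2$. Then all rings of $S_{i+1}$ in that period are used. Since $q_{i+1}\le k$, the increment of $S_{i+1}-S_i$ is less than $k$.

Under $P_0$ this increment is at least $k$ with probability bounded below by a positive absolute constant. Indeed, the probability is positive for each $k$ and has a positive limit by the central limit theorem. So, given the past at the start of $I$, the ratio $|I|/k^2$ has a uniform geometric tail. The same argument shows that the blocks are almost surely finite under $P$ and $P'$.

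For $|\theta|\le1$, optional stopping gives
$$E_0\big[\exp\{\theta(S_i(I)-|I|)-\theta^2|I|\}\,\big|\,\text{past}\big]\le1 .$$
Take $\theta=\pm2c_1/k$ and apply the Cauchy–Schwarz inequality. For a small absolute $c_1>0$, the variable
$$W=\frac{\big|S_i(I)-|I|\big|}{k}+\frac{|I|}{k^2}$$
then has $E_0[e^{c_1W}\mid\text{past}]$ bounded by an absolute constant. By Jensen's inequality, after decreasing $c_1$ this bound is $33/32$.

The sum $V$ has at most $j^3$ terms, each at most $2W/(C_0j^3)$ for the corresponding $W$. Choose $C_0\ge\max(2,6/c_1)$. Hölder's inequality gives, for block $n+1$, the bound $E_0[e^{3V}\mid\mathcal G_n]\le33/32$. Since $\omega^2e^V\le e^{3V}-1$, we obtain
$$E_0[e^V\mid\mathcal G_n]\le\frac{33}{32},\qquad E_0[\omega^2e^V\mid\mathcal G_n]\le\frac1{32}. \tag{4}$$

*Step 4: the two filters stay close.* Let $\mu_n$ and $\mu_n'$ be the conditional laws of the current vector $z$ given $\mathcal G_n$, under $P$ and $P'$. They are carried by the permutations of $x$ and of $x'$ respectively. Put
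$$d_n=\sup_{f\in\mathcal B}|\mu_nf-\mu_n'f| .$$
The initial permutation is uniform, so (2) gives $d_0\le2\xi$.

For block $n+1$ define
$$Mf(z)=\frac1{j!}\sum_\sigma L_\sigma(z)f(\sigma z).$$
The conditional densities of this block relative to $P_0$ are $\ell=\mu_nM1$ and $\ell'=\mu'_nM1$. Both are at least $e^{-V}$. Bayes' formula gives $\mu_{n+1}f=\mu_nMf/\ell$, and likewise for $\mu'_{n+1}$.

By (3), for $f\in\mathcal B$ the function $Mf$ is the symmetrization of $f$ plus an element of $\omega\mathcal B$. By (2), and because the symmetrization of $1$ is constant,
$$|(\mu_n-\mu_n')Mf|\le2\xi+\omega d_n,\qquad|\ell-\ell'|\le\omega d_n .$$
The identity
$$\mu_{n+1}f-\mu'_{n+1}f=\frac{(\mu_n-\mu_n')Mf-(\ell-\ell')\,\mu'_{n+1}f}{\ell}$$
now gives $d_{n+1}\le2(\xi+\omega d_n)/\ell$. With $E$ the expectation under $P$, (4) yields
$$E[d_{n+1}^2\mid\mathcal G_n]=E_0[\ell\,d_{n+1}^2\mid\mathcal G_n]\le8E_0\big[e^V(\xi^2+\omega^2d_n^2)\mid\mathcal G_n\big]\le9\xi^2+\frac{d_n^2}4 .$$
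By induction, $Ed_n^2\le12\xi^2$ for all $n$.

The conditional divergence of block $n+1$ is at most its $\chi^2$ divergence, which is
$$E_0\big[(\ell-\ell')^2/\ell'\mid\mathcal G_n\big]\le d_n^2/32 .$$
By the chain rule each block contributes at most $\xi^2$. ∎

### A.3. Lower bound in theorem 1

On $\Gamma(B)$ we have $Y\le2NB_1$. It is therefore enough to find two paths with $|Y-Y'|\ge5N\zeta B_1$ and $\mathrm{KL}\le1$.

Let $j$ be the number of indices with $B_i\ge3C_0N^4k$. Then
$$T_*\asymp B_1^2\prod_{2\le i\le j}(B_i/k)^2 .$$

If $j=0$, take $y_1=B_1$ and $y_1'=(1+5N\zeta)B_1$, with the other coordinates equal. By (1), $\mathrm{KL}\le CT\zeta^2/B_1^2$, which gives the claim.

Let $j\ge1$ and $\kappa=1/(6N)$. Choose $x_1,\dots,x_j$ so that the intervals $J_i=[e^{-\kappa}x_i,e^\kappa x_i]$ are disjoint and $J_i\subset[1/(2B_i),1/B_i]$. They can be chosen one after another. On a logarithmic scale the allowed centres fill a length $\log2-2\kappa$, and each earlier choice excludes at most $4\kappa$.

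Put $p(s)=\prod_{i\le j}(1-s/x_i)$. At the two ends of each $J_i$, it has opposite signs and modulus at least $(1-e^{-\kappa})^N$. Let $\eta=10N\zeta$, with $\zeta_0$ so small that $\eta<(1-e^{-\kappa})^N$; in particular $\eta<1/2$. Then $p+\eta$ has one root $x_i'$ in each $J_i$, so
$$p(s)+\eta=(1+\eta)\prod_{i\le j}(1-s/x_i') .$$
Complete $1+x$ and $1+x'$ with common coordinates to obtain two paths in $\Gamma(B)$. Differentiating at $0$ gives
$$Y-Y'=\frac\eta{1+\eta}\sum_{i\le j}\frac1{x_i}\ge5N\zeta B_1 .$$

Only the constant coefficient has changed. Thus $e_l(x')=e_l(x)$ for $l<j$, and $e_j(x')=(1+\eta)e_j(x)$. By the choice of $j$, theorem 5 applies, with
$$\xi=\eta K^j\prod_{i\le j}x_i\le\frac12,\qquad\frac{\xi^2}{k^2}\le\frac{C\zeta^2}{T_*}.$$
Hence $\mathrm{KL}\le\xi^2(1+T/k^2)\le1$ whenever $T\le c\,\zeta^{-2}T_*$. ∎

### A.4. Lower bounds in theorems 2 and 3

Suppose first that $\varepsilon\le1/(6C_0N^6k)$, and put $\delta=2N^2\varepsilon$. Let $\mathsf T_N$ be the Chebyshev polynomial of degree $N$. Each of $\mathsf T_N\pm1$ has $N$ roots in $[-1,1]$, counted with multiplicity. The smallest root is $-1$ for one sign and $-\cos(\pi/N)$ for the other.

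Let $x$ and $x'$ be these two lists of roots multiplied by $\delta$. The paths $1+x$ and $1+x'$ lie in $[1/2,2]^N$. Their available bandwidths differ by
$$\delta\,(1-\cos(\pi/N))\ge2\delta/N^2=4\varepsilon .$$
Theorem 5 applies with $j=N$, because $N\delta\le1/(3K)$. The two monic polynomials differ by the constant $2^{2-N}\delta^N$, so
$$\xi=4\,(C_0N^5k\varepsilon)^N\le4(6N)^{-N}\le2/3 .$$
Therefore $\mathrm{KL}\le1$, and accuracy $\varepsilon$ is impossible, whenever
$$T\le\frac{k^2}{2\xi^2}=\frac{k^2}{32}\,(C_0N^5k\varepsilon)^{-2N}. \tag{5}$$
This is the lower bound of theorem 2 in this range. At $\varepsilon=1/(6C_0N^6k)$ the right side of (5) exceeds $N^{2N}k^2$, which gives the lower bound of theorem 3.

For larger $\varepsilon$ we have $\max(1,1/(k\varepsilon))\le C$. It then suffices to apply (1) to the paths $(1,2,\dots,2)$ and $(1+3\varepsilon,2,\dots,2)$. ∎

### A.5. Lower bound in theorem 4

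Put $\delta=3\varepsilon$. Let $P_0$ correspond to $(1,1,2,\dots,2)$ and $P$ to $(1+\delta,1-\delta,2,\dots,2)$. The available bandwidths differ by $3\varepsilon$.

Call *refresh times* the time $0$ and the rings of $S_1+S_2$ after which $q_2=0$. At each refresh time exchange the first two rates with probability $1/2$. Lemma 1, applied to the first $n$ merged rings with $n\to\infty$, shows that the law of the observations is unchanged. Reveal all the clocks.

Write $q=q_2$. Let $U$ count the rings of $S_1$ since the last refresh that found link 1 empty. The increment of $S_1-S_2$ since that refresh is $q+U$. So under $P$ the next merged ring belongs to $S_1$ with conditional probability
$$\tfrac12(1+\delta m),\qquad m=\tanh\big((q+U)\operatorname{artanh}\delta\big).$$
Under $P_0$ this probability is $1/2$. The divergence contributed by the ring is
$$-\tfrac12\log(1-\delta^2m^2)\le\delta^2m^2\le\delta^2m\le2\delta^3(q+U).$$
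The merged clock has rate $2$ under both laws. Hence
$$\mathrm{KL}(P_0\|P)\le4\delta^3E_0\int_0^T(q+U)\,dt .$$

To control $U$, consider $\Psi=q(U^2-Uq+2q^2)$. This function is nonnegative and vanishes when $q=0$. Its drift under $P_0$ is:

- $-2U+12q$, if $q\ge1$ and $q_1\ge1$;
- $-(U-2q)^2-3q^2-U+7q-2$, if $q\ge1$ and $q_1=0$;
- $2\cdot1_{\{q_1\ge1\}}$, if $q=0$, in which case $U=0$.

In every case the drift is at most $12Q-U$. Since $q,U\le S_1(0,T]$, Dynkin's formula applies and gives $E_0\int_0^TU\,dt\le12E_0\int_0^TQ\,dt$. Thus
$$\mathrm{KL}(P_0\|P)\le52\,\delta^3E_0\int_0^TQ\,dt=1404\,\varepsilon^3E_0\int_0^TQ\,dt .$$
Success requires $\mathrm{KL}>1$. ∎

## B. Proofs of the upper bounds

We describe $\Sigma(r,k)$ by counters. Put $D_0(0)=0$ and $D_i(0)=-(q_1+\dots+q_i)(0)$, and increase $D_i$ by one whenever station $i$ forwards a packet. Station $0$ is the sender. At a ring of $S_i$,
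$$D_i\leftarrow\min(D_i+1,D_{i-1}),\qquad\text{where }D_{-1}=D_N+k. \tag{6}$$
These updates preserve the coordinatewise order between two systems driven by the same clocks.

### B.1. Proof of lemma 2

Let $h_l$ be the complete homogeneous symmetric polynomial of degree $l$. The stationary throughput of the cycle is $\theta=h_{k-1}/h_k$, evaluated at the $N+1$ mean service times [5]. These times are at most $1/\gamma_*$.

Comparing coefficients gives $\sum_i\partial_ih_k=(k+N)h_{k-1}$. Euler's identity then gives $kh_k\le(k+N)h_{k-1}/\gamma_*$. Hence $\gamma_*-\theta\le2N/k$.

The counters of the empty path start at $0$, and those of a stationary copy start in $[-k,0]$. Monotonicity gives $ED_N(T)\ge\theta T-k$. Also $D_N(T)\le S_*(0,T]$, where $S_*$ is the clock of a slowest link. Therefore
$$E|D_N(T)-\gamma_*T|\le E|S_*(0,T]-\gamma_*T|+E\big(S_*(0,T]-D_N(T)\big)\le\sqrt{2T}+\frac{2NT}k+k .$$
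Taking $T=k^2$ proves the lemma. ∎

By Markov's inequality, the error is at most $50N/k$ with probability at least $0.9$. This proves the positive assertions of theorems 3 and 4.

### B.2. Proof of lemma 3

A *route* starts at a station at time $t$ and runs backwards to time $0$. Between rings it may jump from station $l\ge1$ to $l-1$ at no cost, or from $0$ to $N$ at cost $k$. It pays $1$ for each ring of the station that it occupies, and pays $D_l(0)$ if it ends at station $l$. Induction over the rings, using (6) and $D_i\le D_{i-1}$, shows that $D_i(t)$ is the least cost of a route from station $i$, at any time $t$ that is not a ring.

Put $t_0=k^2/(384(N+1)^3)$ and $b=k/(8(N+1))$. By thinning, each link clock contains a Poisson process of rate $r+A/k\le3$. Consider the event that $S_0$ and these $N$ processes all stay within $b$ of their means on $[0,t_0]$. By Kolmogorov's inequality, its complement has probability at most $3(N+1)t_0/b^2=1/2$.

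On this event, take a route from time $t_0$ that makes $w$ jumps from $0$ to $N$ and spends time $s$ away from station $0$. It has at most $(w+1)(N+1)$ segments. Its cost is therefore at least
$$rt_0+\frac{As}k-2b(w+1)(N+1)+wk-k\ \ge\ rt_0+\frac{As}k-\frac{5k}4 .$$
The route that goes immediately to station $0$ and stays there costs at most $rt_0+b$. So every optimal route has $s\le2k^2/A<t_0/2$, whatever the initial state.

Let $D$ and $D'$ start from two initial states and use the same clocks. Optimal routes for $D_i(t_0)$ and $D_l'(t_0)$ occupy station $0$ at a common time. Exchanging their earlier parts gives
$$D_i'(t_0)+D_l(t_0)\le D_i(t_0)+D_l'(t_0).$$
This holds for all $i$ and $l$, so $D_i(t_0)-D_i'(t_0)$ does not depend on $i$. The two queue vectors therefore agree at time $t_0$.

Repeating the argument, the total variation distance to stationarity at time $t$ is at most $2^{-\lfloor t/t_0\rfloor}$, from any state. By the Markov property,
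$$E\big(\widehat F(n)-F_v(n)\big)^2\le\frac2T\int_0^\infty2^{-\lfloor t/t_0\rfloor}dt=\frac{4t_0}T\le\frac{k^2}T .\qquad∎$$

### B.3. Proof of lemma 4

Write $\nabla\varphi(n)=\varphi(n+1)-\varphi(n)$ and $R_v=\prod_i(1-v_ik\nabla)$. A geometric variable $G$ with mean $m$ satisfies $E[(1-m\nabla)\varphi(G)]=\varphi(0)$ for finitely supported $\varphi$. Hence the unconditioned sum $G_v$ of our $N$ geometric variables satisfies
$$E[R_v\varphi(G_v)]=\varphi(0).$$

Fix a smooth function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $0\le l\le N$ put
$$\varphi(n)=k^{-l}\binom nl\chi(n/k),\qquad\psi=R_vR_{v'}\varphi .$$
Since $k\ge2N$, we have $R_v\varphi(0)=(-1)^le_l(v)$, and likewise for $v'$.

Let $Z=P(G_v\le k)$ and $Z'=P(G_{v'}\le k)$. The operators commute, and $\psi$ vanishes for $n\ge k$. Therefore
$$\int\psi\,dF_v=\frac{(-1)^le_l(v')}Z,\qquad\int\psi\,dF_{v'}=\frac{(-1)^le_l(v)}{Z'} .$$
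As a function of $n/k$, $\varphi$ has derivatives up to order $2N+1$ bounded uniformly in $k$. So $\sup|k\nabla\psi|\le C$, and summation by parts gives
$$\left|\frac{e_l(v')}Z-\frac{e_l(v)}{Z'}\right|\le C\|F_v-F_{v'}\| .$$
The case $l=0$ bounds $|1/Z-1/Z'|$. Since $Z\le1$ and $e_l(v)\le2^N$, the lemma follows. ∎

### B.4. Upper bounds in theorems 1 and 2

*A common estimate.* Put $k_0=4(A+200N)$. We define a reference rate $r$ and a scale $\beta\asymp1/k$, and write
$$v_i=\frac\beta{\gamma_i-r}\in[0,1],\qquad p(w)=\prod_i(1-v_iw).$$

If $k\ge k_0$, suppose that we have a rate $r\in[1/4,2]$ with $r\le\gamma_*-A/k$. Set $\beta=r/k$ and run $\Sigma(r,k)$. The estimator of section 4 satisfies $\|F_{\widehat v}-F_v\|\le2\|\widehat F-F_v\|$. Lemmas 3 and 4 and Markov's inequality give, with probability at least $0.95$,
$$\max_l|e_l(\widehat v)-e_l(v)|\le\alpha:=Ck/\sqrt T. \tag{7}$$

If $k<k_0$, set $r=0$ and $\beta=1/2$. Send $\lfloor T/(200N)\rfloor$ packets, each when the previous one is delivered; we may assume $T\ge200N$. All rates are at least $1/2$, so by Markov's inequality the packets are all delivered by time $T$ with probability at least $0.99$.

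Their delays are independent, with $l$-th moment $l!\,2^lh_l(v)$. Choose $\widehat v\in[0,1]^N$ that best fits the first $N$ empirical moments. Each $e_l$ is a fixed polynomial in $h_1,\dots,h_l$, so Chebyshev's inequality again gives (7) with probability at least $0.95$.

In both cases put $\widehat p(w)=\prod_i(1-\widehat v_iw)$. On the event (7), both $\widehat p-p$ and its derivative are $O(\alpha)$ on bounded sets.

*Theorem 1.* Replacing $k$ by $\min(k,\lceil B_1\rceil)$ does not change $T_*$, so assume $k\le2B_1$. If $k\ge k_0$, take $r=1-A/k$. In both cases $1-r\asymp1/k$, and $w_0=(1-r)/\beta\le C$. Moreover
$$p(w_0)=\prod_i\frac1{1+(1-r)y_i}\asymp\Pi:=\prod_i\min(1,k/B_i),\qquad-\frac{p'(w_0)}{p(w_0)}=\beta Y\ge c .$$
So $p(w_0)$ and $p'(w_0)$ are both estimated with relative error at most $C\alpha/\Pi$. The estimator
$$\widehat Y=-\frac{\widehat p\,'(w_0)}{\beta\,\widehat p(w_0)}$$
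has relative error at most $\zeta$ once $\alpha\le c\,\zeta\Pi$. This holds for $T\ge Ck^2/(\zeta\Pi)^2$. Finally $k^2/\Pi^2\asymp T_*$, because $k\le2B_1$. ∎

*Theorem 2.* Replace $k$ by $\min(k,\lceil1/\varepsilon\rceil)$, so that $k\varepsilon\le2$. If $k\ge k_0$, first run the test of lemma 2 and put
$$r=\widetilde\gamma-(A+100N)/k .$$
With probability at least $0.95$,
$$\tfrac14\le\gamma_*-(A+200N)/k\le r\le\gamma_*-A/k .$$
If $r\notin[1/4,2]$ we answer arbitrarily. Otherwise we continue with $\Sigma(r,k)$ from the current state. In both cases, with probability at least $0.9$, the bound (7) holds and the smallest root $w_*=(\gamma_*-r)/\beta$ of $p$ is at most $C$.

Let $\widehat w$ be the smallest root of $\widehat p$, or $\infty$ if there is none. Put $\rho=\varepsilon/\beta\asymp k\varepsilon$. If $\widehat w<w_*-\rho$, then $p(\widehat w)\ge c\rho^N$ while $\widehat p(\widehat w)=0$. If $\widehat w>w_*+\rho$, then $\widehat p(w_*)\ge c\rho^N$ while $p(w_*)=0$.

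Both alternatives are impossible when $\alpha$ is a small enough multiple of $\rho^N$. In that case $\widehat\gamma_*=r+\beta\widehat w$ is within $\varepsilon$ of $\gamma_*$. It suffices that
$$T\ge Ck^2(k\varepsilon)^{-2N}=C\varepsilon^{-2}(k\varepsilon)^{-(2N-2)},$$
and this also absorbs the time $k^2$ of the preliminary test. ∎

## References

[1] P. Belzarena, L. Aspirot, End-to-end quality of service seen by applications: a statistical learning approach, Computer Networks 54 (2010).

[2] M. Jain, C. Dovrolis, End-to-end available bandwidth: measurement methodology, dynamics, and relation with TCP throughput, IEEE/ACM Transactions on Networking 11 (2003) 537–549.

[3] J. Strauss, D. Katabi, F. Kaashoek, A measurement study of available bandwidth estimation tools, Internet Measurement Conference (2003) 39–44.

[4] R.R. Weber, The interchangeability of ·/M/1 queues in series, Journal of Applied Probability 16 (1979) 690–695.

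[5] W.J. Gordon, G.F. Newell, Closed queuing systems with exponential servers, Operations Research 15 (1967) 254–265.

[6] M. Roughan, Fundamental bounds on the accuracy of network performance measurements, ACM SIGMETRICS (2005) 253–264.

[7] W. Whitt, Planning queueing simulations, Management Science 35 (1989) 1341–1366.

[8] S. Machiraju, D. Veitch, F. Baccelli, A. Nucci, J. Bolot, Theory and practice of cross-traffic estimation, ACM SIGMETRICS (2005) 400–401.

[9] X. Liu, K. Ravindran, D. Loguinov, Multi-hop probing asymptotics in available bandwidth estimation: stochastic analysis, Internet Measurement Conference (2005).

[10] F. Baccelli, B. Kauffmann, D. Veitch, Inverse problems in queueing theory and Internet probing, Queueing Systems 63 (2009) 59–107.

[11] P.W. Glynn, M. Mandjes, Inference of Jackson networks from end-to-end data, arXiv:2612.50664.

[12] P. Heinrich, J. Kahn, Strong identifiability and optimal minimax rates for finite mixture estimation, Annals of Statistics 46 (2018) 2844–2870.

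[13] S. Hundrieser, T. Manole, D. Litskevich, A. Munk, Local Poisson deconvolution for discrete signals, arXiv:2508.00824.

[14] L. Petrov, A. Saenz, Rewriting history in integrable stochastic particle systems, arXiv:2212.01643.

[15] L.C.G. Rogers, J.W. Pitman, Markov functions, Annals of Probability 9 (1981) 573–582.

[16] G. Han, B. Marcus, Analyticity of entropy rate of hidden Markov chains, IEEE Transactions on Information Theory 52 (2006) 5251–5266.

[17] J. Zahorjan, K.C. Sevcik, D.L. Eager, B. Galler, Balanced job bound analysis of queueing networks, Communications of the ACM 25 (1982) 134–141.

[18] J. Mairesse, Products of irreducible random matrices in the (max,+) algebra, Advances in Applied Probability 29 (1997) 444–477.
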